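# The Price of Limited Memory in Stackelberg Game-Based Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much the leader of a linear-quadratic Stackelberg game-based control system loses by using linear time-invariant feedback with $r$ memory states instead of the optimal open-loop strategy. The system has $n\ge2$ states and is controllable by the follower, who replies to the leader's input sequence. The weights are positive definite, and the leader's cost is averaged over the initial state. The main result is that for every $r\le n-2$ the worst-case loss factor is exactly $(\kappa+1)^2/(4\kappa)$, where $\kappa$ measures the disagreement between the players' weights. A static gain obtained from one standard Riccati equation guarantees this factor. For $\kappa>1$, it is NP-hard to approximate the optimal static cost within any smaller constant factor. If $\kappa$ is unrestricted, the loss is unbounded even for $r=n-1$, whereas $n$ memory states remove it. The proofs count the closed-loop poles forced by the follower's costate equation.

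## 1 Introduction

For a linear-quadratic regulator with one decision maker, static state feedback is optimal and is computed from a Riccati equation. In a game-based control system (GBCS) [1], the plant contains a player with an objective of its own, and neither fact can be taken for granted. The open-loop Stackelberg strategy depends on an $n$-dimensional multiplier as well as on the state; see [2]-[4]. In [5], simple feedback rules were studied as substitutes for this strategy in rational expectations models. Time-consistent solutions, which give up commitment, were investigated in [6] under open-loop information and in [7] under closed-loop information.

Sun, Xu and Zhang [8] considered the stabilization of a two-player Stackelberg GBCS; see also [9]. They restricted the leader to $u^2_k=K^2x_k$ and derived coupled Riccati equations for a gain that is asserted to minimize the leader's cost. This raises two questions: how much does the restriction cost, and can the best gain be computed? We know of no earlier sharp bound for the first. For the second, NP-hardness was proved in [10] for stabilization with bounded gains, and recently in [11], [12] for unconstrained static output feedback. Those results rely on constraints on the gain or on partial measurements. In the present problem the state is fully measured, the gain is unconstrained, and $K^2=0$ already stabilizes.

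Motivated by [8], we study both questions for positive definite weights. The lower bounds of Theorems 2-4 are the contribution. They show that, in the worst case, $n-2$ memory states do no better than the static gain obtained by pretending that the players cooperate, and that its guarantee cannot be improved in polynomial time unless P = NP. They also give a three-state game in which the equations of [8] cannot produce an optimal gain.

The upper bounds use classical ideas. The sufficiency of $n$ memory states is known [2]-[4]. The Kantorovich inequality is applied as in the efficiency bound for least squares [13]. Our encoding of exact cover by a sparse linear combination follows [14].

Section 2 formulates the problems. Section 3 gives the upper bounds and Section 4 the lower bounds. Section 5 applies them to the gain of [8], and Section 6 concludes.

*Notation:* Sequences are indexed by $k\ge0$ unless stated otherwise. Their $\ell^2$ norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For matrices and operators, $\|\cdot\|$ is the induced norm. The shift is $(\sigma s)_k=s_{k+1}$, so $\|\sigma\|\le1$. The standard basis vectors are $\mathbf e_j$.

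## 2 Problem Formulation

Consider the GBCS
$$x_{k+1}=Ax_k+B_1u^1_k+B_2u^2_k,\qquad x_k\in\mathbb R^n,\tag{2.1}$$
where $u^1$ is the input of the follower and $u^2$ that of the leader. Their costs are
$$J_i=\sum_{k=0}^\infty\big(x_k^TQ_ix_k+u_k^{1T}R_{i1}u^1_k+u_k^{2T}R_{i2}u^2_k\big),\qquad i=1,2.\tag{2.2}$$
The initial state is random and observed by both players, with $\mathrm E\,x_0x_0^T=\Sigma>0$. A *game* consists of these data, subject to the following assumptions, which imply those of [8].

**Assumption 1:** The pair $(A,B_1)$ is controllable.

**Assumption 2:** $Q_1,Q_2,R_{11},R_{21},R_{22}>0$ and $R_{12}\ge0$.

A *trajectory* is a square-summable solution $w=(x,u^1,u^2)$ of (2.1). As in [8], the follower treats the sequence $u^2$ as given. We call a trajectory an *outcome* if $u^1$ minimizes $J_1$ for its $x_0$ and $u^2$. The open-loop Stackelberg value is
$$\mathcal J^*=\mathrm E\min\{J_2(w):\ w\text{ is an outcome starting at }x_0\}.$$

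A *plan of order $r$* is a feedback law with constant matrices,
$$z_{k+1}=E_1x_k+E_2z_k,\quad z_0=0\in\mathbb R^r,\qquad u^i_k=K^ix_k+H^iz_k,\quad i=1,2,\tag{2.3}$$
that generates an outcome from every $x_0$. Let $\mathcal J_r$ be the infimum of $\mathrm EJ_2$ over these plans. The plans of order $0$ are the stabilizing pairs $(K^1,K^2)$ sought in [8].

The *disagreement* of a game is the ratio of the largest to the smallest eigenvalue of $\mathrm{diag}(Q_1^{-1}Q_2,\,R_{11}^{-1}R_{21})$. For $\kappa\ge1$, put
$$\mathcal K(\kappa)=\frac{(\kappa+1)^2}{4\kappa}.$$

**Problem 1:** Find the supremum $\Pi(n,r,\kappa)$ of $\mathcal J_r/\mathcal J^*$ over all games with $n$ states, any numbers of inputs, and disagreement at most $\kappa$.

**Problem 2:** Find the best factor within which $\mathcal J_r$ can be approximated in polynomial time from rational data.

## 3 Upper-Bound Results

We first describe outcomes and plans in terms of the shift. The first lemma is the follower's maximum principle.

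**Lemma 1:** The outcomes form a closed $\sigma$-invariant subspace $\mathcal H$. A trajectory is an outcome if and only if some square-summable $(\lambda_k)_{k\ge-1}$ satisfies
$$0=R_{11}u^1_k+B_1^T\lambda_k,\qquad\lambda_{k-1}=Q_1x_k+A^T\lambda_k,\qquad k\ge0.\tag{3.1}$$
The vector $\lambda_{-1}$ is a continuous linear function of the outcome.

**Proof:** For a trajectory $\hat w=(\hat x,\hat u,0)$, write $[w,\hat w]=\sum_k(x_k^TQ_1\hat x_k+u_k^{1T}R_{11}\hat u_k)$. By convexity, $w$ is an outcome if and only if $[w,\hat w]=0$ whenever $\hat x_0=0$. Hence $\mathcal H$ is a closed subspace. It is invariant because prefixing a zero term to such a $\hat w$ gives another one.

By controllability, each $\hat x_0$ starts some $\hat w$ that depends linearly on $\hat x_0$ and vanishes from time $n$ on. Thus, for $w\in\mathcal H$ and every $\hat w$, we have $[w,\hat w]=\Lambda(w)^T\hat x_0$, where $\Lambda(w)$ is linear in the first $n$ terms of $w$. The sequence $\lambda_{k-1}=\Lambda(\sigma^kw)$ is therefore square-summable. Separating the first term of $[\sigma^kw,\hat w]$ gives
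$$\lambda_{k-1}^T\hat x_0=x_k^TQ_1\hat x_0+u_k^{1T}R_{11}\hat u_0+\lambda_k^T(A\hat x_0+B_1\hat u_0)$$
for all $\hat x_0,\hat u_0$, which is (3.1). Conversely, (3.1) makes $[w,\hat w]$ telescope to $\lambda_{-1}^T\hat x_0$. $\blacksquare$

**Lemma 2:** Let $\Phi:\mathbb R^n\to\mathcal H$ be linear, with $\Phi(x_0)$ starting at $x_0$. Then $\Phi$ is generated by a plan of order $r$ if and only if its range lies in a $\sigma$-invariant subspace $V\subset\mathcal H$ with $\dim V\le n+r$.

**Proof:** Given a plan, let $V$ be the span of all $\sigma^k\Phi(x_0)$. Each element of $V$ is produced by (2.1) and (2.3) from some initial pair in $\mathbb R^{n+r}$, so $\dim V\le n+r$.

Conversely, choose a linear map $z:V\to\mathbb R^r$ whose kernel is the range of $\Phi$. Then $w\mapsto(x_0,z(w))$ is injective on $V$. Hence $z(\sigma w)$, $u^1_0$ and $u^2_0$ are linear functions of $(x_0,z(w))$. These functions define (2.3), with $z_k=z(\sigma^k\Phi(x_0))$. $\blacksquare$

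**Remark 1:** Suppose that only the equations for $z$ and $u^2$ in (2.3) are prescribed, and that each $x_0$ admits an outcome consistent with them. If this outcome is unique, then the consistent pairs $(w,z)$ with arbitrary $z_0$ form an invariant space on which $(x_0,z_0)$ is injective. By Lemma 2, the outcomes then come from a plan of order $r$. If it is not unique, $J_2$ is unbounded on the consistent outcomes. Our lower bounds therefore also apply to the cost that such a controller can guarantee. The upper bounds concern plans and do not assert uniqueness.

**Theorem 1:** Under Assumptions 1 and 2, $\mathcal J_n=\mathcal J^*$. If the disagreement is at most $\kappa$, then $\mathcal J_0\le\mathcal K(\kappa)\mathcal J^*$.

**Proof:** *Order $n$:* Give $\mathcal H$ the Hilbert norm $J_2^{1/2}$. Let $\mathcal H_0$ be the subspace on which $x_0=0$ and $\lambda_{-1}=0$. Its codimension is at most $2n$. By (3.1), prefixing a zero term maps $\mathcal H_0$ into itself, so $V=\mathcal H_0^\perp$ is $\sigma$-invariant. The outcome of least norm starting at $x_0$ is linear in $x_0$ and lies in $V$. Lemma 2 now gives $\mathcal J_n=\mathcal J^*$.

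*Order $0$:* Scale $J_1$ so that
$$\mathrm{diag}(Q_1,R_{11})\le\mathrm{diag}(Q_2,R_{21})\le\kappa\,\mathrm{diag}(Q_1,R_{11}),$$
and replace $R_{12}$ by $R_{22}$. Neither change affects the outcomes. Let $\bar w$ minimize $J_1$ over both inputs. It is generated by the static gain of a standard regulator. It is also an outcome, since the follower alone cannot improve on a joint minimum.

Let $\langle\cdot,\cdot\rangle_1$ be the inner product of $J_1$ on square-summable triples, and write $J_2(w)=\langle w,Ww\rangle_1$ with $I\le W\le\kappa I$. From $W+\kappa W^{-1}\le(\kappa+1)I$ we obtain the Kantorovich inequality
$$\langle\bar w,W\bar w\rangle_1\,\langle\bar w,W^{-1}\bar w\rangle_1\le\mathcal K(\kappa)\langle\bar w,\bar w\rangle_1^2.$$
For any trajectory $w$ with the same initial state, minimality of $\bar w$ and the Cauchy-Schwarz inequality give
$$\langle\bar w,\bar w\rangle_1^2=\langle\bar w,w\rangle_1^2\le\langle\bar w,W^{-1}\bar w\rangle_1\,J_2(w).$$
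Hence $J_2(\bar w)\le\mathcal K(\kappa)J_2(w)$. $\blacksquare$

## 4 Lower-Bound Results

We now state the main results. All games in this section satisfy Assumptions 1 and 2.

**Theorem 2:** For $n\ge2$, $0\le r\le n-2$ and $\kappa\ge1$,
$$\Pi(n,r,\kappa)=\frac{(\kappa+1)^2}{4\kappa}.$$

**Theorem 3:** Fix a rational $\varepsilon\in(0,\frac12]$ and an integer function $r(n)$, computable in time polynomial in $n$, with $0\le r(n)\le n-n^\varepsilon$. Games are given by rational data in binary.

(i) For each fixed rational $\kappa>1$, it is NP-hard to approximate $\mathcal J_{r(n)}$ within the factor $(1-\varepsilon)\mathcal K(\kappa)$ on games of disagreement at most $\kappa$.

(ii) Without a bound on the disagreement, it is NP-hard to approximate $\mathcal J_{r(n)}$ within $2^{n^c}$, for each fixed positive integer $c$.

**Theorem 4:** For each $n\ge2$, the ratio $\mathcal J_{n-1}/\mathcal J^*$ is unbounded over games with $n$ states and unrestricted disagreement, even when both inputs are scalar.

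The proofs are arranged in five steps. We first establish two estimates on closed-loop poles. We then construct a family of games, bound the leader's cost in them, and deduce Theorems 2 and 3. The last step proves Theorem 4.

### 4.1 The poles of a plan

Fix a plan of order $r\le n$, with $\Phi$ and $V$ as in Lemma 2. Its *poles* are the eigenvalues of $\sigma$ on $V$, counted with multiplicity. There are at most $n+r\le2n$ of them. They lie in the open unit disc because $\sigma^kw\to0$.

A *signal* of $w\in V$ is a scalar sequence $s_k=\phi(\sigma^kw)$, where $\phi$ is a real linear functional on $V$. Each coordinate of $x$, $u^1$ or $u^2$ is a signal.

The first estimate says that a signal close to a Jordan mode of length $L$ needs $L$ nearby poles.

**Lemma 3:** Let $\alpha,\theta\in(0,1)$, $L\ge1$ and $N=\sigma-\alpha$. If fewer than $L$ poles $\zeta$ satisfy $|\zeta-\alpha|<\theta$, then every signal satisfies
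$$\|N^{L-1}s\|\le4^L\Big(\theta\|s\|+(3/\theta)^{2nL}\|N^Ls\|\Big).\tag{4.1}$$

**Proof:** Factor the characteristic polynomial of $\sigma|_V$ as $\chi_1\chi_2$, where the monic factor $\chi_1$ contains the $l<L$ poles in that disc. Let $d=\deg\chi_2$. The polynomial
$$\psi(t)=\prod_{\chi_2(\zeta)=0}\Big(1-\frac{(t-\alpha)^L}{(\zeta-\alpha)^L}\Big),$$
with roots repeated by multiplicity, is divisible by $\chi_2$. Write $\psi=1-(t-\alpha)^L\varphi$. Expanding the product and using $\|N\|\le2$ gives
$$\|\varphi(\sigma)\|\le\big(1+(2/\theta)^L\big)^d\le(3/\theta)^{Ld}.$$
Since $\psi(\sigma)\chi_1(\sigma)s=0$, $\|\chi_1(\sigma)\|\le2^l$ and $l+d\le2n$,
$$\|\chi_1(\sigma)s\|=\|\varphi(\sigma)\chi_1(\sigma)N^Ls\|\le(3/\theta)^{2nL}\|N^Ls\|.$$
Replacing one factor at a time gives $\|N^l-\chi_1(\sigma)\|\le l2^{l-1}\theta$. Together with $\|N^{L-1}s\|\le2^{L-1-l}\|N^ls\|$, these bounds imply (4.1). $\blacksquare$

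The second estimate limits the use of the plant's own state to hold slow modes.

**Lemma 4:** Let $X\subset\mathbb R^n$ be a subspace and $\omega\in(0,1)$. Suppose that more than $n+r-\dim X$ poles have modulus at least $1-\omega$. Then there is a unit vector $x_0\in X$ such that every signal of $\Phi(x_0)$ satisfies $s_0^2\le4n\omega\|s\|^2$.

**Proof:** The real spectral subspace of these poles has dimension greater than $\dim V-\dim X$. It therefore contains $\Phi(x_0)$ for some unit $x_0\in X$. Form the Blaschke product over these poles,
$$\sum_kc_kt^k=\prod_\zeta\frac{t-\zeta}{1-\bar\zeta t}.$$
Its coefficients are real and absolutely summable, with $\|c\|=1$ and $|c_0|\ge(1-\omega)^{2n}$. Its numerator, evaluated at $\sigma$, annihilates $s$. Hence $\sum_kc_k\sigma^ks=0$, and in particular $\langle c,s\rangle=0$. Thus $s_0=\langle s,(1,0,0,\dots)-c_0c\rangle$, which gives
$$s_0^2\le(1-c_0^2)\|s\|^2\le4n\omega\|s\|^2.\qquad\blacksquare$$

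### 4.2 The construction of the game

In the game below, the follower must produce one slow input $h$. The leader gains if a second input of the follower imitates $h$. The follower can be induced to do this, but only by exciting modes of its costate, and each mode uses one pole.

Let $S_1,\dots,S_m$ be subsets of a finite set $U$, where $m=0$ and $U=\emptyset$ are allowed. Let $L\ge1$ and $p\ge0$ be integers with
$$n=1+L+m+p\ge|U|.$$
Choose $0<\delta\le1/(100n^2)$ and $\gamma\ge\delta^{-25n^3}$, and set
$$\rho=\frac{\kappa-1}{\kappa+1},\qquad\tau=\delta^{20},\qquad\alpha=1-\delta^2,\qquad\alpha_i=\alpha-(i+1)\delta^4\quad(0\le i\le m).$$
Note that $1-\rho^2=1/\mathcal K(\kappa)$.

Let $F_0$ be the $L\times L$ upper bidiagonal matrix with diagonal entries $\alpha_0$ and superdiagonal entries $\delta^2$. Put $F=\mathrm{diag}(F_0,\alpha_1,\dots,\alpha_m)$. For $\eta\in\mathbb R^{L+m}$, denote its coordinate number $L+i$ by $g^i$, $0\le i\le m$. Define the injective matrix $C$ by
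$$C\eta=(g^0,\;y,\;\delta\eta),\qquad y^e=\delta^{-1}\Big(\sum_{i\ge1:\ e\in S_i}g^i-g^0\Big),\quad e\in U.\tag{4.2}$$
Then $\|F\|\le1-\delta^4$, $\|F^{-1}\|\le2$ and $\|C\|\le\delta^{-2}$. Finally, put
$$P=\frac{1+\delta^{-2}}{1-\alpha^2},\qquad\beta=-\frac1{\delta\alpha P},\qquad a=\alpha-\frac\beta\delta.$$

The state is $x=(\xi,b,\mu)\in\mathbb R\times\mathbb R^{L+m}\times\mathbb R^p$. The inputs are $u^1=(h,v,\nu)$ and $u^2=(u^b,u^\mu)$, and
$$\xi_{k+1}=a\xi_k+\beta h_k,\qquad b_{k+1}=F^{-T}b_k+\gamma^{-1}C^Tv_k+u^b_k,\qquad\mu_{k+1}=\nu_k+u^\mu_k.\tag{4.3}$$
With $v^1$ the first coordinate of $v$, the costs and the initial second moment are
$$J_1=\|\xi\|^2+\|h\|^2+\|b\|^2+\|v\|^2+\tau\big(\|\mu\|^2+\|\nu\|^2+\|u^2\|^2\big),$$
$$J_2=J_1-2\rho\langle h,v^1\rangle,\qquad\Sigma=\mathrm{diag}\big(\delta^2(1-\alpha^2),\ \delta I,\ \tau I\big).$$
Since $B_1$ has full row rank and $0\le\rho<1$, both assumptions hold. The disagreement is $(1+\rho)/(1-\rho)=\kappa$.

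The follower's problem splits into three independent problems. By Lemma 1, a trajectory is an outcome if and only if, for some square-summable $\eta$,
$$h_k=\xi_k/\delta,\qquad v_k=C\eta_k,\qquad\eta_{k+1}=F\eta_k+\gamma^{-1}Fb_{k+1},\qquad\nu_k=-\mu_{k+1}.\tag{4.4}$$
The three costates $\lambda_k$ are $P\xi_{k+1}$, $-\gamma\eta_k$ and $\tau\mu_{k+1}$. For the scalar problem we used $P=1+a\alpha P$ and uniqueness of the minimizer. In particular, $\xi_{k+1}=\alpha\xi_k$ in every outcome.

Given a plan, call its outcome from $x_0=(\delta\sqrt{1-\alpha^2},0,0)$ the *main outcome* $w^\circ$. Then
$$\mathrm EJ_2=J_2(w^\circ)+\delta\sum_{b\text{-coordinates }j}J_2(\Phi(\mathbf e_j))+\tau\sum_{\mu\text{-coordinates }j}J_2(\Phi(\mathbf e_j)).\tag{4.5}$$
The main outcome has $\|h\|=1$, so
$$J_2(w^\circ)=1-\rho^2+\|g^0-\rho h\|^2+\delta^2+\|b\|^2+\|y\|^2+\delta^2\|\eta\|^2+\tau\big(\|\mu\|^2+\|\nu\|^2+\|u^2\|^2\big).\tag{4.6}$$

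### 4.3 The cost of the leader

**Lemma 5:** Let $0\le r\le n$ and $q=p+r-L$.

(a) If $U$ is the disjoint union of at most $q$ of the sets $S_i$, then $\mathcal J_r\le1-\rho^2+2n\delta$.

(b) If $q<0$, or if no family of at most $q$ of the sets covers $U$, then $\mathcal J_r\ge1-4\delta$.

**Proof of (a):** Let $\mathcal I$ index the disjoint sets. Let $Z\subset\mathbb R^{L+m}$ be spanned by $\mathbf e_1,\dots,\mathbf e_L$ and the $\mathbf e_{L+i}$ with $i\in\mathcal I$. It is $F$-invariant, and $\dim Z\le p+r$. Put $\mathbf 1=\mathbf e_L+\sum_{i\in\mathcal I}\mathbf e_{L+i}$.

Read a vector $f_k\in Z$ from the first $\dim Z$ entries of $(\mu_k,z_k)$, and define
$$h_k=\xi_k/\delta,\qquad\eta_k=f_k+\rho h_k\mathbf 1,\qquad v_k=C\eta_k,$$
$$u^b_k=-F^{-T}b_k-\gamma^{-1}C^Tv_k,\qquad f_{k+1}=F\eta_k-\rho\alpha h_k\mathbf 1.$$
Store $(f_{k+1},0)$ in $(\mu_{k+1},z_{k+1})$. The required value of $\mu_{k+1}$ is produced by $\nu_k=-\mu_{k+1}$ and $u^\mu_k=2\mu_{k+1}$. From any initial state, $\eta_{k+1}=F\eta_k$ and $b_{k+1}=0$. By (4.4), this is a plan of order $r$.

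In the main outcome, $g^i_k=\rho h_0\alpha_i^k$ for $i\in\mathcal I\cup\{0\}$, and the other $g^i$ vanish. For $t_1,t_2\in(0,\alpha]$, apply Young's convolution inequality to $t_1^k-t_2^k=(t_1-t_2)\sum_{j<k}t_1^jt_2^{k-1-j}$. This gives
$$\big\|\big(h_0(t_1^k-t_2^k)\big)_k\big\|\le\delta^{-2}|t_1-t_2|.$$
Hence $\|g^0-\rho h\|\le\delta^2$. Each $e$ lies in exactly one chosen set, so $\|y^e\|\le n\delta$.

Each of the first $L-1$ coordinates of $\eta$ starts at zero and is obtained from the next coordinate by a filter of gain $\delta^2/(1-\alpha_0)\le1$. Thus $\|\eta\|^2\le n$. Apart from its $\tau$-term, (4.6) is therefore at most
$$1-\rho^2+\delta^4+\delta^2+n^3\delta^2+n\delta^2\le1-\rho^2+2n^3\delta^2.$$

From a unit $b$-coordinate we have $h=0$ and $\eta=0$, so the cost apart from the $\tau$-term is $1$. For each of the $n$ outcomes in (4.5), the bounds on $F$ and $C$ give $\|\eta\|\le\sqrt n\,\delta^{-2}$, $\|v\|\le\sqrt n\,\delta^{-4}$ and hence $\|w\|\le\delta^{-5}$. All terms carrying a factor $\tau$ thus total at most $2n\delta^{10}\le\delta$. Consequently,
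$$\mathrm EJ_2\le1-\rho^2+2n^3\delta^2+n\delta+\delta\le1-\rho^2+2n\delta.$$

**Proof of (b):** It suffices to consider a plan of order $r$ with $\mathrm EJ_2\le1$.

*Counting the slow poles.* At most $p+r+1$ poles have modulus at least $1-2\delta^2$. Otherwise, apply Lemma 4 to the space $X$ of $b$-coordinates, which has dimension $n-1-p$. It gives a unit $x_0\in X$ with $J_2(\Phi(x_0))\ge\|b\|^2\ge1/(8n\delta^2)$. The middle sum in (4.5) is the trace of the positive quadratic form $J_2\circ\Phi$ on $X$. Hence $\mathrm EJ_2\ge1/(8n\delta)>1$, a contradiction.

Put $\theta=\delta^{5n}$, $L_0=L$, and $L_i=1$ for $i\ge1$. Call $i\in\{0,\dots,m\}$ *active* if the disc $|\zeta-\alpha_i|<\theta$ contains at least $L_i$ poles. These discs are disjoint, avoid $\alpha$, and lie in $|\zeta|\ge1-2\delta^2$. Moreover $\alpha$ is a pole, because $w\mapsto\xi_0$ is a nonzero left eigenvector of $\sigma|_V$. Therefore
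$$\sum_{i\text{ active}}L_i\le p+r.$$
So either $0$ is inactive, or at most $q$ other indices are active. In the latter case, the hypothesis gives an element $e\in U$ that lies in no set with an active index.

*Bounding the inactive modes.* From now on consider the main outcome. Since $J_2(w^\circ)\le1$, (4.6) gives $\|b\|\le1$, $\|y\|\le1$ and $\|\eta\|\le1/\delta$. By (4.4), $\|(\sigma-F)\eta\|\le1/\gamma$. The coordinates of $\eta$ are signals, because $\delta\eta$ is part of $v$.

Let $i$ be inactive, let $N=\sigma-\alpha_i$, and let $s$ be the first coordinate of $\eta$ in block $i$ of $F$. Up to an error of norm at most $1/\gamma$, $N$ maps each coordinate of this block to $\delta^2$ times the next, and the last coordinate to zero. Since $\|N\|\le2$, induction gives
$$\|N^{L_i-1}s-\delta^{2(L_i-1)}g^i\|\le2^n/\gamma,\qquad\|N^{L_i}s\|\le2^n/\gamma.$$
Since $\gamma\ge\theta^{-5n^2}$, we have $(3/\theta)^{2n^2}2^n/\gamma\le\theta$. Lemma 3 now yields
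$$\delta^{2n}\|g^i\|\le\theta+4^n(\theta/\delta+\theta)\le\delta^{4n-1}.$$
As $n\ge2$, it follows that $\|g^i\|\le\delta^3$.

*Bounding the cost.* If $0$ is inactive, then $\|g^0\|\le\delta^3$. Otherwise, (4.2) for the uncovered element $e$ gives
$$\|g^0\|\le\delta\|y^e\|+m\delta^3\le2\delta.$$
In both cases, $\mathrm EJ_2\ge J_2(w^\circ)\ge\|h\|^2-2\rho\|h\|\|g^0\|\ge1-4\delta$. $\blacksquare$

### 4.4 The proofs of Theorems 2 and 3

**Proof of Theorem 2:** Take $U=\emptyset$, $m=p=0$ and $L=n-1$. For $r\le n-2$, Lemma 5(b) applies. At order $n-1$, Lemma 5(a) applies to the empty family. Thus
$$\frac{\mathcal J_r}{\mathcal J^*}\ge\frac{\mathcal J_r}{\mathcal J_{n-1}}\ge\frac{1-4\delta}{1-\rho^2+2n\delta}\longrightarrow\mathcal K(\kappa)\qquad(\delta\to0).$$
The reverse inequality follows from Theorem 1 and $\mathcal J_r\le\mathcal J_0$. $\blacksquare$

**Proof of Theorem 3:** Given a set $U$ of $3q$ elements and three-element subsets $S_1,\dots,S_m$, it is NP-complete to decide whether $q$ of them partition $U$ [15]. Any cover by at most $q$ of the sets is such a partition.

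Set $n=(m+3q+4)^{\lceil1/\varepsilon\rceil}$ and $r=r(n)$. If $n+r-1-m-q$ is odd, list one set twice, which increases $m$ by one. Put
$$L=\frac{n+r-1-m-q}2,\qquad p=\frac{n-r-1-m+q}2.$$
Since $n-r\ge n^\varepsilon\ge m+3q+3$, these are integers with $L\ge1$ and $p\ge0$. They satisfy $n=1+L+m+p\ge|U|$ and $q=p+r-L$.

Take $\delta=1/\lceil100n^2\kappa/\varepsilon\rceil$ and $\gamma=\delta^{-25n^3}$. The game has rational data, computable in time polynomial in $n$ and the bit length of $\kappa$. By Lemma 5, $\mathcal J_r\le1/\mathcal K(\kappa)+2n\delta$ if a partition exists, and $\mathcal J_r\ge1-4\delta$ otherwise. Since $\mathcal K(\kappa)\le\kappa$, the ratio of these thresholds is at least
$$\mathcal K(\kappa)(1-4\delta-2n\delta\kappa)>(1-\varepsilon)\mathcal K(\kappa).$$
This proves (i). For (ii), take $\kappa=2^{n^c+3}$. It has polynomial bit length, and $(1-\varepsilon)\mathcal K(\kappa)\ge\kappa/8=2^{n^c}$. $\blacksquare$

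### 4.5 The proof of Theorem 4

We use a different game, in which the motion preferred by the leader resonates with the follower's costate. Fix $M\ge1$, and put $\omega=1/(16nM)$, $\alpha=1-\omega$ and $N=\sigma-\alpha$. Consider the scalar equation
$$(\sigma-\alpha^{-1})^ny=u^1+u^2,$$
with state coordinates $x^j=N^{j-1}y$, $1\le j\le n$. This is a controllable system of the form (2.1). For $\epsilon>0$ and $\gamma\ge1$, take
$$J_1=\frac1n\sum_{j=0}^{n-1}\|\sigma^jy\|^2+\|u^1\|^2,\qquad J_2=\epsilon\big(\|x\|^2+\|u^1\|^2+\|u^2\|^2\big)+\gamma^2\|x^n\|^2,$$
and $\Sigma=\mathrm{diag}(1,\dots,1,\gamma^{-2})$. Assumption 2 holds because $x_k$ is an invertible linear function of $(y_k,\dots,y_{k+n-1})$.

For given $x_0$ and $u^2$, the follower chooses $y_n,y_{n+1},\dots$ freely. Differentiating the convex function $J_1$ in these variables shows that a trajectory is an outcome exactly when $\sigma^ny+(1-\sigma/\alpha)^nu^1=0$, that is,
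$$N^nu^1=-(-\alpha)^n\sigma^ny.\tag{4.7}$$

Since $|\alpha|<1$, the operator $N$ maps $\ell^2$ onto $\ell^2$. So every square-summable $y$ belongs to an outcome. From each initial state, choose the $y$ with $x^n_k=0$ for $k\ge1$. It is square-summable, because $x^j_{k+1}=\alpha x^j_k+x^{j+1}_k$ for $j<n$. This gives $\mathcal J^*\le1+c\epsilon$, with $c$ independent of $\epsilon$ and $\gamma$. Fix $\epsilon$ so that $\mathcal J^*\le2$.

Suppose that a plan of order $n-1$ has $\mathrm EJ_2\le M$. Its outcome from $\mathbf e_{n-1}$ has $\|u^1\|\le\sqrt{M/\epsilon}$ and $\|x^n\|\le\sqrt M/\gamma$. By (4.7),
$$\|N^{2n-1}u^1\|\le\frac{\sqrt M}\gamma,\qquad\|N^{2n-2}u^1\|\ge\alpha^n|x^{n-1}_n|\ge\alpha^{2n}-\frac{n\sqrt M}\gamma\ge\frac78-\frac{n\sqrt M}\gamma.$$
Choose $\theta\le\omega$ with $4^{2n-1}\theta\sqrt{M/\epsilon}\le1/4$. For $\gamma$ large enough, independently of the plan, (4.1) then fails for $s=u^1$ and $L=2n-1$. Hence the plan has $2n-1$ poles within $\theta$ of $\alpha$, all of modulus at least $1-2\omega$.

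Apply Lemma 4 with $X=\mathbb R\mathbf e_n$. The outcome from $\mathbf e_n$ has $\|x^n\|^2\ge1/(8n\omega)=2M$, so $\mathrm EJ_2\ge2M$, a contradiction. Therefore $\mathcal J_{n-1}/\mathcal J^*\ge M/2$, and $M$ was arbitrary. $\blacksquare$

## 5 Numerical Example

Consider the three-state game of Section 4.2 with $U=\emptyset$, $m=0$, $L=p=1$, $\kappa=199$, $\delta=10^{-5}$ and $\gamma=\delta^{-675}$. Here $\rho=0.99$, and Lemma 5(a) gives a plan of order $0$ with
$$\mathrm EJ_2\le0.01996.$$
This plan uses the plant state $\mu$ as memory.

In the notation of [8], the gains proposed there are $K^2=-(\Gamma^2)^{-1}M^2$ and $K^1=-Y(A+B_2K^2)$, where $M^2$ has $A$ as a right factor [8, (4.6), (4.10), (4.11)]. For every solution of those equations, both gains therefore vanish on $\ker A$, which contains the $\mu$-axis.

Suppose that these gains form a plan. By (4.3) and (4.4), deleting $\mu,\nu,u^\mu$ leaves a plan of order $0$ for the two-state game with $p=0$ and the same $\kappa,\delta,\gamma$. The deletion does not increase the cost. Lemma 5(b) then gives
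$$\mathrm EJ_2\ge0.99996.$$

Thus any plan obtained from the equations of [8] costs more than $50$ times as much as the best static gain, while $\mathcal K(199)<50.3$. The optimality for $J_2$ asserted with Theorem 2 of [8] therefore fails in general. The derivation there omits the effect of the gain at time $k$ on the follower's actions before time $k$.

## 6 Conclusion

For Stackelberg GBCSs with $n\ge2$ states, positive definite weights and a controllable pair $(A,B_1)$, linear time-invariant feedback with at most $n-2$ memory states loses exactly the factor $(\kappa+1)^2/(4\kappa)$ in the worst case. A standard regulator guarantees this factor. For $\kappa>1$, approximating the optimal cost within a smaller constant factor is NP-hard for orders up to $n-n^\varepsilon$. Without a bound on the disagreement, $n$ is the least order with bounded loss, and at that order there is no loss.

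The reduction uses large numbers of polynomial bit length, so it does not establish strong NP-hardness. The value of $\Pi(n,n-1,\kappa)$ at a fixed $\kappa>1$ remains open.
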